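# Certifying an Optimal Classifier Is Almost as Hard as Learning One: Limits of Data-Driven Excess Risk Bounds for Every Class and Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-driven excess risk bound should be small when the model is good. We ask how small it can be in a very favorable case: the model is fixed in advance, it is exactly the Bayes classifier, and the feature distribution is known. For every class of binary classifiers and every feature distribution, the minimax size of a valid bound in this case equals the minimax error of estimating all risk differences in the class, up to a factor $e^{O(\sqrt{\log n})}$. Confirming that a model cannot be improved is therefore almost as hard as agnostic learning. A refinement describes the cost of certification at each noise margin through local entropy, and a maximum of pointwise confidence bounds nearly attains it. The lower bound assumes no shattering, product structure or symmetry. We give applications to supervised learning, subgroup analysis and stopping rules in contextual bandits.

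## 1 Introduction

We study the following *certification problem*. We are given a class $\mathcal G$ of binary classifiers, a model $g_0\in\mathcal G$, and $n$ labeled examples. We must report an upper confidence bound on the excess risk of $g_0$ that is valid for every label distribution. The bound is required to be small only when $g_0$ is the Bayes classifier, in which case its excess risk is zero.

**Example 1: Is the current model enough?** A simple model is in use, and we are considering a much richer class. If the simple model is already optimal, we would like to discover this without collecting enough data to train the richer class.

**Example 2: Is any subgroup harmed?** An experiment compares a treatment with a control. If the treatment helps everyone, we would like to confirm that it harms no subgroup in a large family, without estimating the effect in each one.

Krishnamurthy, Lyubarskaja, Brunskill and Athey (2024) show that a maximum of pointwise confidence bounds is a valid bound on the maximum error. This gives excess risk bounds that take no complexity parameter as input. The size of those bounds still reflects how far the class can overfit the holdout data.

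There are reasons to hope for much better. Certification concerns a single number, and its null hypothesis is exact. Exact nulls in dimension $k$ can often be tested with $\sqrt k$ samples, even when estimating the distance to them takes nearly $k$. We show that for classification with arbitrary label noise, no class and no feature distribution allows a polynomial improvement in the rate.

**Contributions.**

(i) **Certification is almost as hard as learning.** The minimax size of a certificate for an exactly optimal model is within $e^{O(\sqrt{\log n})}$ of the minimax error of simultaneous estimation (Theorem 2.2). Bounding excess risk through a maximum error thus loses nothing in the exponent.

(ii) **A characterization at each noise margin.** Local entropy governs the cost of certification. A version of the error estimation bound nearly attains this cost without knowing the entropy or the margin (Theorem 2.3).

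(iii) **Moment matching for arbitrary classes.** Every packing of classifiers supports a prior under which the data satisfy a Poincaré inequality. This substitutes for the independent coordinates used in classical moment matching (Section 2.4).

### 1.1 Related Work

**Data-driven excess risk bounds** include maximal discrepancy (Bartlett et al., 2002), local Rademacher complexities (Koltchinskii, 2011), and the method of Krishnamurthy et al. (2024). Gastpar et al. (2024) give limits on generalization bounds in overparameterized settings. Dughmi and Pour (2026) study which learning guarantees can be certified from unlabeled data. Our lower bounds apply to all procedures, for each given class and marginal.

The closest precedent is **testing convex null hypotheses**. Juditsky and Nemirovski (2002) show that testing positivity, monotonicity or convexity of a smooth signal in white noise is as hard as estimating it, up to logarithms. Blanchard et al. (2018) study convex nulls, including the orthant, for a Gaussian vector. These lower bounds match moments independently across coordinates, following Lepski et al. (1999). A general class under a fixed marginal has no such coordinates. For halfspaces under a Gaussian, every shattered set has measure zero.

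Work on **estimating learnability** shows that the optimal risk can sometimes be estimated before it can be attained. Kong and Valiant (2018) need about $\sqrt k$ samples for isotropic linear regression and for a Gaussian logistic model. Kong et al. (2020) treat linear contextual bandits. Jiao et al. (2019) find logarithmic savings on finite domains, and Blum and Hu (2018) obtain large savings with active label queries. An estimate of excess risk yields a certificate, so our lower bounds also apply to passive agnostic estimation. Lower bounds for estimation do not conversely imply ours, since they allow both hypotheses to have large excess risk.

In **sample-based property testing**, Blais et al. (2021) and Chen et al. (2026) compare testing with learning under worst-case marginals. There the null says that some unknown classifier has zero error. Here the classifier and the marginal are known, and the labels are noisy.

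## 2 Certification Theory

We fix notation in Section 2.1 and state the main result in Section 2.2. Section 2.3 gives its localized form, and Section 2.4 constructs the hard instances. Throughout, $c,C>0$ are universal constants that may change between occurrences.

### 2.1 Problem Setup

Let $X\sim\mathcal D$, with $\mathcal D$ known. The label $Y\in\{\pm1\}$ has unknown regression function $\eta(x)=\mathbb E[Y\mid X=x]$. Let $\mathcal G$ be a class of measurable $\{\pm1\}$-valued functions, and write

$$
R(g)=\Pr(g(X)\ne Y),\qquad \Delta(g_0)=R(g_0)-\inf_{g\in\mathcal G}R(g),\qquad \rho(g,g')=\mathcal D(g\neq g').
$$

We take $\mathcal G$ countable to avoid measurability issues. A $\rho$-separable class can be replaced by a dense subclass. A set is *$q$-separated* if its pairwise distances exceed $q$. We will use the identity

$$
R(g)-R(g_0)=\mathbb E\big[\eta(X)g_0(X)\,\mathbf 1\{g(X)\ne g_0(X)\}\big].\tag{1}
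$$

Thus $g_0$ is Bayes optimal when $\eta g_0\ge0$. We say that it has *margin* $b$ when $\eta g_0\ge b$ everywhere.

**Definition 2.1.** A *certificate* for $g_0$ is a possibly randomized statistic $\hat\xi$ of $n$ i.i.d. examples such that $\Pr_\eta(\hat\xi\ge\Delta(g_0))\ge0.9$ for every $\eta$. Let $N(g_0,\varepsilon,b)$ be the least $n\ge1$ for which some certificate satisfies

$$
\Pr_\eta(\hat\xi\le\varepsilon)\ge0.9\qquad\text{whenever }\eta g_0\ge b .
$$

The certificate may depend on $\mathcal G,\mathcal D,g_0,\varepsilon,b$, and its computation is unrestricted. The function $N$ is nonincreasing in $\varepsilon$ and in $b$.

We compare three rates.

- The **certification rate** is $r_{\rm cert}(n)=\sup_{g_0\in\mathcal G}\inf\{\varepsilon>0:N(g_0,\varepsilon,0)\le n\}$.
- The **simultaneous estimation rate** $r_{\rm all}(n)$ is the infimum of $\varepsilon$ such that some procedure estimates all differences $R(g)-R(g')$ to within $\varepsilon$, simultaneously with probability $0.9$, for every $\eta$.
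- The **learning rate** $r_{\rm learn}(n)$ is the infimum of $\varepsilon$ such that some learner has excess risk at most $\varepsilon$ with probability $0.9$, for every $\eta$.

### 2.2 Main Result: Certifying One Model Is as Hard as Evaluating All

**Theorem 2.2.** For every $\mathcal G$, every $\mathcal D$ and every $n\ge2$,

$$
e^{-C\sqrt{\log n}}\;r_{\rm all}(n)\;\le\;r_{\rm cert}(n)\;\le\;2\,r_{\rm all}(n).
$$

Also $r_{\rm learn}(n)\le2r_{\rm all}(n)$, and hence $r_{\rm learn}(n)\le 2e^{C\sqrt{\log n}}\,r_{\rm cert}(n)$.

The constant is universal, so the class and the marginal may vary with $n$. We prove the theorem at the end of Section 2.3.

### 2.3 Localizing the Characterization

Let $M(g_0,q)$ be the supremum of the sizes of $q$-separated subsets of $\{g\in\mathcal G:\rho(g,g_0)\le2q\}$. Define

$$
\Lambda(g_0,\varepsilon,b)=\sup_{q>\varepsilon/8}\frac{q\log M(g_0,q)}{(\varepsilon+bq)^2},\qquad
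\Lambda(\varepsilon,b)=\sup_{g_0\in\mathcal G}\Lambda(g_0,\varepsilon,b).
$$

Expressions of this kind govern fast learning rates under a margin condition (Massart and Nédélec, 2006).

**Theorem 2.3.** Let $g_0\in\mathcal G$, $\varepsilon\in(0,1]$ and $b\in[0,1]$, and let $m\ge2$ be an integer.

(a) If $n\ge1$ and $n\ge C\Lambda(\varepsilon,b)\log^3(2/\varepsilon)$, then $N(g_0,\varepsilon,b)\le n$. When $b=0$, also $r_{\rm all}(n)\le\varepsilon$.

(b) For $u\in(0,1]$ and $\kappa=u\,2^{-9m}$,

$$
N(g_0,\kappa\varepsilon,\kappa b)\ge\frac{c}{m^3u^2}\,\Lambda(g_0,\varepsilon,b)^{1-1/m}.
$$

(c) For $\varepsilon'=2^{-9m}\varepsilon^{m+1}$,

$$
N(g_0,\varepsilon',\varepsilon')\ge\frac{c}{m^3}\,\Lambda(\varepsilon,0)^{1-1/m}.
$$

After taking the supremum over $g_0$, parts (a) and (b) match up to logarithms, an arbitrarily small loss in the exponent, and a constant rescaling of $(\varepsilon,b)$. Part (c) shows that at constant accuracy *every* model pays for the complexity of the whole class.

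The certificate in (a) applies the maximization principle of Krishnamurthy et al. (2024) to a net. Let $\mathcal N\ni g_0$ be a maximal $\varepsilon/4$-separated subset of $\mathcal G$. Set $\hat u_{g_0}=0$, and for the other $g\in\mathcal N$ set

$$
\hat u_g=\hat R(g_0)-\hat R(g)+\sqrt{\frac{2\rho(g,g_0)\log10}{n}}+\frac{4\log10}{3n},
\qquad \hat\xi=\frac\varepsilon4+\max_{g\in\mathcal N}\hat u_g ,\tag{2}
$$

where $\hat R$ is the empirical risk. Neither $\Lambda$ nor $b$ is an input. Appendix C proves (a). The lower bounds follow from the next proposition.

**Proposition 2.4 (Every packing is hard).** Let $\mathcal F\subseteq\mathcal G$ be finite and $q$-separated, with diameter at most $4q$ and $H=\log|\mathcal F|\ge\log2$. Suppose $\rho(g,g_0)\le r$ for all $g\in\mathcal F$. For an integer $m\ge2$ and $h\in(0,1/4]$, put

$$
\sigma=\Big(\frac q{32r}\Big)^{m-1},\qquad \beta=\frac{h\sigma}{12m^2}.
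$$

Then

$$
N(g_0,\beta r,\beta)\ge c\,\Big(\frac qr\Big)^3\,\frac{H^{1-1/m}}{m^3\,q\,h^2}.
$$

*Proof of Theorem 2.3(b).* Take $q>\varepsilon/8$ and a finite set $\mathcal F$ admissible in the definition of $M(g_0,q)$, with $|\mathcal F|\ge2$. Then $q<1$ and $\varepsilon+bq\le9q$. Hence $\Lambda_{\mathcal F}:=qH/(\varepsilon+bq)^2$ satisfies $H\le81\Lambda_{\mathcal F}$.

Apply the proposition with $r=2q$ and $h=u(\varepsilon+bq)/(36q)\le1/4$. Here

$$
\beta=\frac{u\,64^{1-m}}{432m^2}\cdot\frac{\varepsilon+bq}{q}\ge\kappa\,\frac{\varepsilon+bq}{q},
$$

so $\beta\ge\kappa b$ and $\beta r\ge\kappa\varepsilon$. The resulting lower bound is

$$
cm^{-3}u^{-2}\Lambda_{\mathcal F}H^{-1/m}\ge cm^{-3}u^{-2}\Lambda_{\mathcal F}^{1-1/m}.
$$

Take the supremum over $q$ and $\mathcal F$. ∎

*Proof of Theorem 2.3(c).* Take $\mathcal F$ as above, with $b=0$ and centered at any member of $\mathcal G$. Apply the proposition with $r=1$ and $h=\varepsilon^3/(32q)\le1/4$. Then $\beta=\varepsilon^3q^{m-2}/(12m^2\,32^m)\ge\varepsilon'$. The lower bound is

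$$
\frac{c\,q^4H^{1-1/m}}{m^3\varepsilon^6}\ge cm^{-3}\Lambda_{\mathcal F}H^{-1/m}\ge cm^{-3}\Lambda_{\mathcal F}^{1-1/m}.
$$

Take the supremum again. ∎

*Proof of Theorem 2.2.* Suppose $\hat\theta_g$ estimates $R(g_0)-R(g)$ to within $\varepsilon$ for all $g$. Then $\varepsilon+\sup_g\hat\theta_g$ lies in $[\Delta(g_0),\Delta(g_0)+2\varepsilon]$. A near-maximizer of $\hat\theta_g$ has excess risk at most $2\varepsilon$ plus an arbitrarily small amount. This proves both upper bounds.

Now let $0<\varepsilon<r_{\rm all}(n)$ and $\Lambda=\Lambda(\varepsilon,0)$. Some two classifiers are more than $\varepsilon$ apart, since otherwise the estimate $0$ would suffice. This pair shows that $\Lambda\ge1/(3\varepsilon)$. By Theorem 2.3(a),

$$
n<C\Lambda\log^3(2/\varepsilon)\le C\Lambda\log^3(6\Lambda).
$$

Hence some $g_0$ has $\Lambda(g_0,\varepsilon,0)\ge cn/\log^3n$.

Apply Theorem 2.3(b) with $m=\lceil\sqrt{\log n}\rceil+1$ and $u=e^{-C'\sqrt{\log n}}$. Since $n^{1/m}\le e^{\sqrt{\log n}}$, a large enough universal $C'$ gives $N(g_0,\kappa\varepsilon,0)>n$, where $\kappa\ge e^{-C\sqrt{\log n}}$. Thus $r_{\rm cert}(n)\ge\kappa\varepsilon$. Let $\varepsilon\uparrow r_{\rm all}(n)$. ∎

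### 2.4 Constructing the Hard Instances

We now prove Proposition 2.4. The triangle inequality gives $r>q/2$, so $\sigma<1$.

All regression functions below are constant on the cells of the finite partition generated by $\mathcal F\cup\{g_0\}$. For a sample of Poisson size, the counts of each label in each cell are sufficient. We may therefore treat the cells of positive mass as the points of a finite feature space.

**Step 1: Choose a prior of which no feature is easy to learn.** Put

$$
T=\frac{H}{144\,m\,q\,h^2}.
$$

Given $g\in\mathcal F$, let $O$ be the counts in a sample of size $\mathrm{Poisson}(T)$ with regression function $2hg$.

**Lemma 2.5.** There is a distribution $\mu$ on $\mathcal F$ with $\max_g\mu(g)\le15/16$ such that, for $g\sim\mu$ and every square-integrable $F$,

$$
\operatorname{Var}\big(\mathbb E[F(O)\mid g]\big)\le\frac1{2m}\operatorname{Var}F(O).\tag{3}
$$

The uniform prior can fail here. For example, $\mathcal F$ might consist of two clusters that are easy to tell apart. Appendix A obtains $\mu$ by maximizing entropy minus a multiple of mutual information.

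**Step 2: Give each competitor a private region.** Draw $g_1,\dots,g_m$ independently from $\mu$, and let

$$
A_j=\{x:\ g_j(x)\neq g_0(x),\ \ g_i(x)=g_0(x)\text{ for all }i\in\{1,\dots,m\}\setminus\{j\}\}.
$$

These sets are disjoint and exchangeable, and each has mass at most $\min(r,4q)$.

Let $p(x)=\mu\{g:g(x)\ne g_0(x)\}$. Then $\mathbb Ep\le r$, and

$$
\mathbb E\,p(1-p)=\tfrac12\,\mathbb E\rho(g_1,g_2)\ge\tfrac q2\Pr(g_1\ne g_2)\ge\tfrac q{32}.
$$

Jensen's inequality under the measure proportional to $p\,d\mathcal D$ gives

$$
\mathbb E\,\mathcal D(A_m)=\mathbb E\,p(1-p)^{m-1}\ge\frac{(\mathbb E\,p(1-p))^{m-1}}{(\mathbb Ep)^{m-2}}\ge r\sigma .
$$

Since $\mathcal D(A_m)\le r$, it follows that

$$
\Pr\big(\mathcal D(A_m)\ge r\sigma/2\big)\ge\sigma/2.\tag{4}
$$

**Step 3: Change the sign of one weight while preserving moments.** For $\tau\in[0,\pi]$, define

$$
a_j(\tau)=\frac h2\Big(\cos\frac\pi m-\cos\frac{\tau+2\pi j}m\Big),\qquad
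s_\tau=2\beta+\sum_{j=1}^m a_j(\tau)\mathbf 1_{A_j},\qquad
\eta_\tau=\frac{g_0\,s_\tau}2 .
$$

We have $|a_j|\le h$ and $|s_\tau|\le1/2$. This path has three properties.

- *At $\tau=\pi$, the model $g_0$ is Bayes optimal with margin $\beta$.* Each angle $(2j+1)\pi/m$ is at least $\pi/m$ away from $2\pi\mathbb Z$, so every $a_j(\pi)\ge0$.
- *At $\tau=0$, we have $\Delta(g_0)\ge2\beta r$ on the event in (4).* Indeed, $a_m(0)=-\frac h2(1-\cos\frac\pi m)\le-h/m^2$, and $\{g_m\ne g_0\}$ meets no $A_j$ with $j\ne m$. By (1),
$$
R(g_0)-R(g_m)\ge\frac{h}{2m^2}\cdot\frac{r\sigma}2-\beta r=2\beta r .
$$
- *The sums $\sum_ja_j(\tau)^k$ do not depend on $\tau$ for $k<m$.* Each summand is the same trigonometric polynomial of degree $k$, evaluated at $(\tau+2\pi j)/m$. Summing over $j$ cancels every nonzero frequency.

Write $\mathbb E_\tau$ for expectation over both $g_1,\dots,g_m$ and the data.

**Lemma 2.6.** Let $0<t\le T$, and let $\psi\in[0,1]$ be a function of a sample of size $\mathrm{Poisson}(2t)$ with regression function $\eta_\tau$. Then

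$$
|\mathbb E_0\psi-\mathbb E_\pi\psi|\le\sqrt H\,\Big(\frac{3mt}{T}\Big)^{m/2}.
$$

Appendix B gives the proof. Inequality (3) implies a Poincaré inequality, which makes a smoothed version of any test close to a polynomial of degree below $m$. By Step 3, such polynomials have constant expectation along the path.

*Proof of Proposition 2.4.* Suppose a certificate with $n$ samples meets Definition 2.1 for $(\beta r,\beta)$. Put $\ell=\lceil4\log(16/\sigma)\rceil$ and $t=\ell n$.

Given a sample of size $\mathrm{Poisson}(2t)$, run the certificate on $\ell$ disjoint batches. Let $\psi=1$ if at least half of the outputs exceed $\beta r$. Let $\psi=0$ otherwise, or if the sample has fewer than $t$ points.

A short sample has probability at most $e^{-t/4}\le e^{-\ell/4}$. If $\eta g_0\ge\beta$, or if $\Delta(g_0)\ge2\beta r$, Hoeffding's inequality bounds the probability of a wrong vote by $e^{-0.32\ell}$. In either case the test errs with probability at most $\sigma/8$. By (4),

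$$
\mathbb E_0\psi-\mathbb E_\pi\psi\ge\sigma/4 .
$$

If $t\le T$, Lemma 2.6 now gives

$$
\ell n=t\ge\frac T{3m}\Big(\frac{\sigma^2}{16H}\Big)^{1/m},
$$

and this inequality is trivial if $t>T$. Finally, $\sigma^{2/m}\ge(q/32r)^2$ and $\ell\le Cmr/q$. Substituting the value of $T$ completes the proof. ∎

**Remark 2.7 (Some slack is necessary).** Take all classifiers on $k$ equally likely points.

1. The factor in Theorem 2.2 cannot be a constant. Here $\Delta(g_0)=\frac12(\mathbb E|\eta|-\mathbb E\eta g_0)$, and $\mathbb E|\eta|$ is the $L_1$ distance from the law of $(X,Y)$ to the uniform law. At $n=k^2$, Jiao et al. (2018) estimate this distance with error $O(\sqrt{k/(n\log n)})$, whereas $r_{\rm all}(n)\asymp\sqrt{k/n}$.
2. The margin in Theorem 2.3(b) must shrink. At $b=1$, seeing no mistakes in $O(1/\varepsilon)$ examples certifies $g_0$.
3. The result concerns the worst label noise for which $g_0$ is optimal. A certificate that need only be small at $\eta\equiv0$ can use a uniformity test, with $O(\sqrt k)$ samples at constant accuracy (Paninski, 2008).

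## 3 Certification Examples

### 3.1 Halfspaces and Nonparametric Classes

**Corollary 3.1.** Let $\mathcal G$ be the homogeneous halfspaces in $\mathbb R^k$, and let $\mathcal D$ be standard Gaussian. For every $\gamma>0$ there is $c_\gamma>0$ such that, for every $g_0$ and every $\varepsilon\le c_\gamma$,

$$
N(g_0,\varepsilon,\varepsilon)\ge c_\gamma\,k^{1-\gamma}/\varepsilon^2 .
$$

*Proof.* The distance between two halfspaces is their angle divided by $\pi$. There are at least $\max(2,e^{ck})$ unit vectors with pairwise angles above $\pi/3$. Apply Proposition 2.4 with $q=1/3$, $r=1$, $m=\max(2,\lceil1/\gamma\rceil)$ and $h=12m^2\varepsilon/\sigma$. ∎

Uniform convergence needs $O(k/\varepsilon^2)$ samples, so the exponent of $k$ is sharp. In particular, the $\sqrt k$ guarantee of Kong and Valiant (2018) for logistic labels does not extend to arbitrary noise, even for confirming a given Bayes-optimal halfspace.

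**Corollary 3.2.** Let $P(q)$ be the largest size of a $q$-separated subset of $\mathcal G$. If $\log P(q)=q^{-a+o(1)}$ as $q\to0$ for some $a>0$, then

$$
\sup_{g_0\in\mathcal G}N(g_0,\varepsilon,0)=\varepsilon^{-\max(2,\,1+a)+o(1)}.
$$

*Proof.* We first show that $\Lambda(\varepsilon,0)$ has this order. The upper bound follows from $M(g_0,q)\le P(q)$. A fixed pair of classifiers at positive distance gives a lower bound of order $\varepsilon^{-2}$. Inequality (9) in Appendix C gives

$$
\log P(\varepsilon/2)\le\log|\mathcal N|\le8\varepsilon\Lambda(\varepsilon,0),
$$

which supplies the exponent $1+a$. Now apply Theorem 2.3(a) and (b) with $u=1$ and arbitrarily large fixed $m$. ∎

### 3.2 Supervised Learning: Bounds for a Trained Model

Allowing the procedure to choose its own model does not avoid the lower bound.

**Corollary 3.3.** Suppose an algorithm maps $n$ examples to a classifier $\hat g$, possibly outside $\mathcal G$, and a number $\hat\xi$. Assume that

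- $\Pr_\eta(\hat\xi\ge\Delta(\hat g))\ge0.95$ for every $\eta$;
- $\Pr_\eta(\hat\xi\le\varepsilon)\ge0.95$ whenever $g_0$ is Bayes optimal, where $\varepsilon\le1$.

Then $n\ge N(g_0,3\varepsilon,0)-C/\varepsilon^2$.

*Proof.* With $C/\varepsilon^2$ fresh examples, compute an estimate $\hat\theta$ of $R(g_0)-R(\hat g)$ that is accurate to $\varepsilon$ with probability $0.95$. Then $\hat\xi+\hat\theta+\varepsilon$ is a certificate for $g_0$. When $g_0$ is Bayes optimal, $R(g_0)\le R(\hat g)$, so this certificate is at most $3\varepsilon$ with probability $0.9$. ∎

This answers Example 1. Model selection lets the *excess risk* adapt to a simple subclass containing the optimum. A *valid bound* on it cannot adapt in the same way, even when the subclass is $\{g_0\}$.

### 3.3 Subgroup Analysis

Consider a balanced randomized experiment with treatment and outcome coded as $\pm1$, and let $Y$ be their product. Then $\eta(x)$ is the effect of treatment on the success probability at $x$.

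For a family $\mathcal H$ of subgroups containing the empty set, take $\mathcal G=\{1-2\cdot\mathbf 1_A:A\in\mathcal H\}$ and $g_0\equiv1$. By (1),

$$
\Delta(g_0)=\sup_{A\in\mathcal H}-\mathbb E[\eta\mathbf 1_A],
$$

which is the largest total harm to a subgroup.

A test of $\eta\ge0$ against $\Delta(g_0)>\varepsilon$, with both error probabilities at most $0.1$, gives a certificate: report $\varepsilon$ on acceptance and $1$ on rejection. Theorem 2.3(b) and (c) therefore lower bound the sample size of every such test, for every family of subgroups.

## 4 Applications to Contextual Bandits

Consider a stochastic contextual bandit with two arms $\pm1$, context distribution $\mathcal D$, policy class $\mathcal G$ and incumbent policy $g_0$. An algorithm explores adaptively and may stop to declare that no policy in $\mathcal G$ improves on $g_0$ by more than $\varepsilon$.

**Corollary 4.1.** Suppose that a false declaration has probability at most $0.05$ in every environment. Suppose also that whenever $g_0$ selects a best arm in every context, the algorithm makes the declaration with probability at least $0.95$ and runs for at most $\bar n$ rounds in expectation. Then

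$$
\max(1,\lceil20\bar n\rceil)\ge N(g_0,\varepsilon,0).
$$

*Proof.* Give arm $a$ the reward $\mathbf 1\{a=Y\}$. Policy $g$ then has value $1-R(g)$, and each round can be simulated from one labeled example. Run the algorithm for $\max(1,\lceil20\bar n\rceil)$ rounds. Report $\varepsilon$ if it has made the declaration, and $1$ otherwise. This is a certificate. By Markov's inequality, it equals $\varepsilon$ with probability at least $0.9$ when $\eta g_0\ge0$. ∎

Starting an experiment with the optimal policy therefore does little to shorten the worst-case time needed to establish that it is optimal. The corollary concerns the number of rounds and does not bound regret.

## 5 Conclusion

For every binary class and every feature distribution, certifying an exactly optimal model has the same minimax rate as estimating all risk differences, up to a subpolynomial factor. A noise margin helps, and the maximum of pointwise bounds in (2) captures that benefit without knowing the margin. Exact optimality alone brings no further polynomial gain in the rate.

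**Limitations.** The worst possible ratio $r_{\rm all}/r_{\rm cert}$ lies between order $\sqrt{\log n}$ and $e^{C\sqrt{\log n}}$, and we do not know whether it is polylogarithmic. For a model far from the most complex part of the class, Theorem 2.3(c) loses a power of $\varepsilon$. The upper bound uses the known marginal to build a net and need not be computationally efficient. Finally, the results concern binary decisions and passively drawn features. The works discussed in Section 1.1 show that squared loss and active queries can behave differently.

## References

- Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*.
- Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*.
- Bartlett, P., Boucheron, S. and Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*.
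- Blais, E., Ferreira Pinto Jr., R. and Harms, N. (2021). VC dimension and distribution-free sample-based testing. arXiv:2012.03923.
- Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*.
- Blum, A. and Hu, L. (2018). Active tolerant testing. arXiv:1711.00388.
- Chen, X., Ferreira Pinto Jr., R., Harms, N., Patel, S. and Servedio, R. (2026). Distribution-free halfspace testing with samples. arXiv:2608.11346.
- Dughmi, S. and Pour, A. (2026). Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.
- Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Mathematica*.
- Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024). Fantastic generalization measures are nowhere to be found. arXiv:2309.13658.
- Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*.
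- Jiao, J., Han, Y., Fischer-Hwang, I. and Weissman, T. (2019). Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203.
- Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*.
- Koltchinskii, V. (2011). *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Springer.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
- Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.
- Krishnamurthy, S. K., Lyubarskaja, A., Brunskill, E. and Athey, S. (2024). Data-driven error estimation: excess risk bounds without class complexity as input. arXiv:2405.04636.
- Last, G. and Penrose, M. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*.
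- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.

## Appendix

Appendix A constructs the prior. Appendix B proves that the two ends of the path are indistinguishable. Appendix C analyzes the certificate (2).

## A Proof of Lemma 2.5

Selecting a well-spread subfamily by an extremal argument is familiar from work on sunflowers (Alweiss et al., 2021). The passage from an entropy inequality to a correlation bound follows Ahlswede and Gács (1976).

Let $P_g$ be the law of $O$ given $g$. For a prior $\nu$ on $\mathcal F$, let $P_\nu=\sum_g\nu(g)P_g$, let $\operatorname{Ent}(\nu)$ be its Shannon entropy, and let $I(\nu)$ be the mutual information between $g\sim\nu$ and $O$. Let $\mu$ maximize

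$$
\Phi(\nu)=\operatorname{Ent}(\nu)-2m\,I(\nu).
$$

A maximizer exists. Each $P_\nu$ has density at most $|\mathcal F|$ with respect to the uniform mixture, so $\Phi$ is continuous on the simplex by dominated convergence.

**The prior is not concentrated.** Since $2h\le1/2$,

$$
\mathrm{KL}(P_g\|P_{g'})=T\rho(g,g')\cdot2h\log\frac{1+2h}{1-2h}\le36\,Tqh^2=\frac H{4m}.
$$

By convexity, $I(\nu)\le H/(4m)$ for every $\nu$. Comparing $\mu$ with the uniform prior gives $\operatorname{Ent}(\mu)\ge\Phi(\mu)\ge H/2$.

If some atom had mass above $15/16$, then $\operatorname{Ent}(\mu)\le0.234+H/16$, where $0.234$ bounds the binary entropy of $1/16$. This would force $H<\log2$, a contradiction.

**The prior satisfies (3).** Let $v$ be a function on the support of $\mu$ with $\mathbb E_\mu v=0$. For small $|z|$, put $\mu_z=(1+zv)\mu$. Then

$$
\operatorname{Ent}(\mu_z)=-\sum_g\mu_z(g)\log\mu(g)-\mathrm{KL}(\mu_z\|\mu),
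$$

$$
I(\mu_z)=\sum_g\mu_z(g)\,\mathrm{KL}(P_g\|P_\mu)-\mathrm{KL}(P_{\mu_z}\|P_\mu).
$$

Both sums are affine in $z$. Also $dP_{\mu_z}/dP_\mu=1+z\,\mathbb E[v\mid O]$, and $v$ is bounded. Therefore

$$
\frac{d^2}{dz^2}\Phi(\mu_z)\Big|_{z=0}=-\mathbb Ev^2+2m\,\mathbb E\big[\mathbb E[v\mid O]^2\big].
$$

This is nonpositive because $z=0$ is a maximum. Now take $v(g)=\mathbb E[F\mid g]-\mathbb EF$. By Cauchy–Schwarz,

$$
\mathbb Ev^2=\mathbb E\big[\mathbb E[v\mid O]\,(F-\mathbb EF)\big]\le\sqrt{\frac{\mathbb Ev^2}{2m}}\,\sqrt{\operatorname{Var}F},
$$

which is (3). ∎

## B Proof of Lemma 2.6

### B.1 Notation

Record an example as $i=(x,y)$, where $y=Yg_0(X)$, and put $w_i=\mathcal D(x)/2$. Write $\mathbf g=(g_1,\dots,g_m)$. Given $\mathbf g$, let $Z$ be an auxiliary vector of independent counts

$$
Z_{(x,y)}\sim\mathrm{Poisson}\big(Tw_{(x,y)}(1+y\,s_\tau(x))\big).
$$

For a function $f$ of count vectors with at most polynomial growth, define

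$$
\nabla_if(z)=f(z+e_i)-f(z),\qquad
|\nabla^kf|^2=\sum_{i_1,\dots,i_k}w_{i_1}\cdots w_{i_k}\,(\nabla_{i_1}\cdots\nabla_{i_k}f)^2 .
$$

We use three standard facts about a vector $B$ of independent Poisson variables with means $\lambda_i$:

$$
\frac{\partial}{\partial\lambda_i}\mathbb Ef(B)=\mathbb E\nabla_if(B),\qquad
\operatorname{Var}f(B)\le\sum_i\lambda_i\,\mathbb E(\nabla_if(B))^2,
$$

$$
\mathbb Ef(B)^2=\sum_{k\ge0}\frac1{k!}\sum_{i_1,\dots,i_k}\lambda_{i_1}\cdots\lambda_{i_k}\big(\mathbb E\,\nabla_{i_1}\cdots\nabla_{i_k}f(B)\big)^2 .\tag{5}
$$

The first follows by differentiating the Poisson mass function. The other two are the Poisson Poincaré inequality and the Fock space identity (Last and Penrose, 2011).

### B.2 A Poincaré Inequality for the Mixture

We claim that for every $\tau$ and every $f$ of polynomial growth,

$$
\operatorname{Var}_\tau f(Z)\le3T\,\mathbb E_\tau|\nabla f(Z)|^2.\tag{6}
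$$

Fix $j$ and condition on $\mathbf g_{-j}=(g_i)_{i\ne j}$. The value $s_\tau(x)$ then depends only on $g_j(x)$. Thus $s_\tau(x)=\alpha_x+\gamma_xg_j(x)$, with $|\alpha_x|\le1/2$ and $|\gamma_x|\le h$.

Start from the observation $O$ of Lemma 2.5 for $g_j$. Independently replace the label $Y$ of each point $x$ by a sign with mean $\alpha_x+\gamma_xY/(2h)\in[-1,1]$. The resulting counts have the law of $Z$ given $\mathbf g$, and the relabeling does not use $g_j$. Applying (3) to $F(O)=\mathbb E[f(Z)\mid O,\mathbf g_{-j}]$ gives

$$
\operatorname{Var}\big(\mathbb E[f\mid\mathbf g]\,\big|\,\mathbf g_{-j}\big)\le\frac1{2m}\operatorname{Var}(f\mid\mathbf g_{-j}).
$$

Take expectations and sum over $j$. The Efron–Stein inequality yields $\operatorname{Var}(\mathbb E[f\mid\mathbf g])\le\frac12\operatorname{Var}f$. By the law of total variance, $\operatorname{Var}f\le2\,\mathbb E\operatorname{Var}(f\mid\mathbf g)$.

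Given $\mathbf g$, the Poisson means are at most $\frac32Tw_i$. The Poisson Poincaré inequality now proves (6).

### B.3 Polynomial Approximation Along the Path

We iterate (6), as in the construction of higher-order Stein kernels (Fathi, 2021).

Let $Q$ be a polynomial in the counts of degree less than $m$. Then $\mathbb E[Q(Z)\mid\mathbf g]$ is a polynomial of degree less than $m$ in $(a_1,\dots,a_m)$. Its average over $\mathbf g$ is symmetric, because the sets $A_j$ are exchangeable. That average is therefore a polynomial in the first $m-1$ power sums of the $a_j$. By Step 3, $\mathbb E_\tau Q(Z)$ does not depend on $\tau$.

Now fix $\tau$ and $f$. There is a polynomial $Q$ of degree less than $m$ with

$$
\mathbb E_\tau\nabla^\alpha(f-Q)=0\qquad\text{for every multi-index }|\alpha|<m .
$$

To see this, note that $Q\mapsto(\mathbb E_\tau\nabla^\alpha Q)_{|\alpha|<m}$ is a linear map between spaces of equal finite dimension. It is injective, since a nonzero polynomial has a top-order difference equal to a nonzero constant.

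For $1\le k<m$, every entry of $\nabla^k(f-Q)$ is centered, so (6) bounds its second moment. Since $\nabla^mQ=0$, applying (6) successively for $k=1,\dots,m-1$ gives

$$
\mathbb E_\tau|\nabla(f-Q)|^2\le(3T)^{m-1}\,\mathbb E_\tau|\nabla^mf|^2 .
$$

Differentiating along the path with this $Q$ held fixed,

$$
\frac d{d\tau}\mathbb E_\tau f=\frac d{d\tau}\mathbb E_\tau(f-Q)=T\,\mathbb E_\tau\sum_{i=(x,y)}w_i\,y\,\dot s_\tau(x)\,\nabla_i(f-Q).
$$

We have $|\dot a_j|\le h/(2m)$ and $\mathcal D(A_j)\le4q$, so $\|\dot s_\tau\|_{L_2(\mathcal D)}^2\le qh^2/m$. By Cauchy–Schwarz,

$$
\Big|\frac d{d\tau}\mathbb E_\tau f\Big|\le T\sqrt{\frac{qh^2}m}\;(3T)^{(m-1)/2}\big(\mathbb E_\tau|\nabla^mf|^2\big)^{1/2}.\tag{7}
$$

### B.4 Smoothing the Test

By sufficiency, we may regard $\psi$ as a function of counts. Let $Z'$ retain each point of $Z$ independently with probability $t/T$. Let $B$ be independent of everything else, with independent Poisson coordinates of means $tw_i$.

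Given $\mathbf g$, the vector $Z'+B$ has independent Poisson coordinates with means $2tw_i(1+ys_\tau(x)/2)$. This is the law of the data supplied to $\psi$. Hence

$$
f(Z):=\mathbb E[\psi(Z'+B)\mid Z]
$$

satisfies $\mathbb E_\tau f=\mathbb E_\tau\psi$, and the function $f$ does not depend on $\tau$.

A point added to $Z$ survives with probability $t/T$, so

$$
\nabla^mf(Z)=(t/T)^m\,\mathbb E[\nabla^m\psi(Z'+B)\mid Z].
$$

For each fixed $z$, identity (5) applied to $\psi(z+\cdot)$ gives $|\mathbb E\nabla^m\psi(z+B)|^2\le m!/t^m$. By Jensen's inequality,

$$
|\nabla^mf|^2\le\frac{m!\,t^m}{T^{2m}}.\tag{8}
$$

Substitute (8) into (7) and integrate over $\tau\in[0,\pi]$. Using $m!\le m^m$ and $Tqh^2=H/(144m)$,

$$
|\mathbb E_0\psi-\mathbb E_\pi\psi|\le\pi\sqrt{\frac{Tqh^2}{3m}}\,\Big(\frac{3mt}T\Big)^{m/2}\le\sqrt H\,\Big(\frac{3mt}T\Big)^{m/2}.\qquad∎
$$

## C Proof of Theorem 2.3(a)

This is a standard localized chaining argument. Write $\Lambda=\Lambda(\varepsilon,b)<\infty$ and $\theta_g=R(g_0)-R(g)$, and let $\hat\theta_g$ be the empirical version of $\theta_g$.

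The loss difference of two classifiers at distance $d$ lies in $[-1,1]$ and has second moment $d$. By Bernstein's inequality, each one-sided deviation of its sample mean exceeds

$$
\sqrt{2dv/n}+4v/(3n)
$$

with probability at most $e^{-v}$.

**Counting.** Let $K=\lceil\log_2(1/\varepsilon)\rceil+2$. For $0\le j\le K-2$, put

$$
r=2^j\varepsilon,\qquad \lambda_r=\varepsilon+br,\qquad \mathcal N_r=\{g\in\mathcal N:\rho(g,g_0)\le r\}.
$$

Let $V_0=\{g_0\}$. For $1\le k\le j+2$, let $V_k$ be a maximal $q_k$-separated subset of $\mathcal N_r$, where $q_k=2^{-k}r\ge\varepsilon/4$. Then $V_{j+2}=\mathcal N_r$.

Link each member of $V_k$ to a parent in $V_{k-1}$ within distance $2q_k$. A parent $g$ has at most $M(g,q_k)$ children, so

$$
\log|V_k|\le\sum_{i\le k}\frac{\Lambda(\varepsilon+bq_i)^2}{q_i}\le\min\Big(\frac{2\Lambda\lambda_r^2}{q_k},\ 5K\Lambda\lambda_r\Big).\tag{9}
$$

In particular, $\mathcal N$ is finite.

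Two distinct members of $\mathcal N$ at distance $d\le r$ form an admissible packing at scale $d/2>\varepsilon/8$. Hence $\log2\le\Lambda(\varepsilon+bd/2)^2/(d/2)$, which implies

$$
d\le3\Lambda\lambda_r^2,\qquad 1\le13\Lambda\lambda_r.\tag{10}
$$

**Validity.** A risk minimizer $\tilde g$ over $\mathcal N$ is nonrandom, and $\Delta(g_0)\le\theta_{\tilde g}+\varepsilon/4$. Bernstein's inequality gives $\hat u_{\tilde g}\ge\theta_{\tilde g}$ with probability at least $0.9$. Thus (2) is a certificate for every $n$.

**Size.** Apply Bernstein's inequality to every nontrivial link at level $k$, with $v=\log(20K^2|V_k|)$. There are at most $K^2$ pairs $(j,k)$, so all these two-sided bounds hold together with probability at least $0.9$.

By (9) and (10), a link of length $d\le2q_k$ satisfies $dv\le CK\Lambda\lambda_r^2$ and $v\le CK\Lambda\lambda_r$. Each chain has at most $K$ links. Therefore, if $n\ge C\Lambda K^3$ with $C$ large enough,

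$$
|\hat\theta_g-\theta_g|\le\lambda_r/20\qquad\text{for every }r\text{ and every }g\in\mathcal N_r.\tag{11}
$$

By (10), the two confidence terms in $\hat u_g$ also sum to at most $\lambda_r/20$.

For $g\in\mathcal N$, take the smallest $r$ with $g\in\mathcal N_r$. Then $\lambda_r\le2\varepsilon+2b\rho(g,g_0)$. If $\eta g_0\ge b$, identity (1) gives $\theta_g\le-b\rho(g,g_0)$. Hence

$$
\hat u_g\le-b\rho(g,g_0)+\lambda_r/10\le\varepsilon/5,
$$

and so $\hat\xi\le\varepsilon$.

Finally, (11) holds for every $\eta$, and $\lambda_r=\varepsilon$ when $b=0$. Replacing each classifier by a nearest member of $\mathcal N$ then estimates every risk difference with error at most $2(\varepsilon/4+\varepsilon/20)<\varepsilon$. Thus $r_{\rm all}(n)\le\varepsilon$. ∎
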